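# Worst-Case Variance of the Nadaraya-Watson Regression Function: Sharp Constants in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a regression function never exceeds the variance of the response. This article asks how badly that inequality can fail for Nadaraya-Watson fitted values, whose sample variance is used to rank predictors in feature screening. Let $V(K)$ be the supremum, over all data sets and bandwidths, of the ratio of the two sample variances for a kernel $K$. For one predictor and a continuous log-concave kernel, we show that $1<V(K)<2$. For a group of $d$ predictors and the kernel $\exp(-|x|^\gamma)$ with fixed $0<\gamma\le2$, we prove that

$$V(K)\sim\frac{\sqrt{24+18\gamma}}{32}\left(\frac43\right)^{d/2},\qquad d\to\infty .$$

The Gaussian kernel is thus asymptotically the worst member of this family. The infimum over all radially nonincreasing kernels is asymptotic to $(\sqrt6/16)(4/3)^{d/2}$. For the uniform kernel on the ball, $V(K)$ is asymptotic to one quarter of the strict kissing number.

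## Keywords

Nadaraya-Watson Estimator, Feature Screening, Spectral Norm, Averaging Operator, Prékopa-Leindler Inequality

## 1. Introduction

Feature screening, introduced by Fan and Lv [1], ranks predictors by a marginal measure of their association with the response. Song and Akritas [2] proposed RV-SIS, which uses the sample variance of the Nadaraya-Watson fitted values. The same statistic can be computed for groups of predictors, as is done for distance correlation in [3]. Its population version $\operatorname{var}\{E(Y\mid X)\}$ is at most $\operatorname{var}(Y)$, and the ratio of the two is the nonparametric coefficient of determination studied in [4]. The sample version need not obey this bound, because the smoother matrix has unit row sums but not unit column sums. We ask how large the sample ratio can be.

Buja, Hastie and Tibshirani [5] observed that linear smoothers can fail to shrink their input. Design-free bounds on local averaging weights go back to Stone [6]. For kernel weights they follow from the covering lemmas of Devroye and Wagner [7] and Devroye and Krzyżak [8], whose constants are not sharp. The closest results known to us are those of Aldaz [9] [10] on averages over balls. He showed that the worst $L^1$ norm of these averages, over all measures, is the strict kissing number $N_d$. His weak type estimates and interpolation place the worst squared $L^2$ norm between $N_d/4$ and $N_d$.

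Variance is an $L^2$ quantity, and interpolation from $L^1$ does not give its sharp constant. We first prove an $L^2$ bound for every kernel, which closes the above gap asymptotically. We then find the exact asymptotics, as $d\to\infty$, for the kernels $\exp(-|x|^\gamma)$, $0<\gamma\le2$, and the asymptotically smallest constant among radially nonincreasing kernels. The basic idea is that a response can only be amplified efficiently through design points lying close to a single sphere around it. To our knowledge, these $L^2$ asymptotics are new. In a fixed dimension we obtain bounds, not exact values.

## 2. Inflation of the Variance of the Regression Function

### 2.1. Preliminaries

All kernels are assumed to satisfy the following condition.

(C1) $K:\mathbb R^d\to[0,\infty)$ is Borel, even and bounded, $K(0)=1$, $0<\int K<\infty$, and $K(x)\to0$ as $|x|\to\infty$.

Consider arbitrary data $(x_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, with ties allowed. Since the design is arbitrary, the bandwidth can be absorbed into it. Set

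$$K_{ij}=K(x_i-x_j),\qquad D_i=\sum_lK_{il},\qquad W_{ij}=K_{ij}/D_i .$$

The fitted values are $\hat m=WY$. The RV-SIS statistic and the response variance are

$$\tilde S_m^2=\frac1n\sum_i\Big(\hat m_i-\frac1n\sum_l\hat m_l\Big)^2,\qquad S_Y^2=\frac1n\sum_i(Y_i-\bar Y)^2 .$$

Define the *inflation constant* by

$$V(K)=\sup\ \tilde S_m^2/S_Y^2, \tag{1}$$

where the supremum is over all $n$ and all data with $S_Y^2>0$.

Write $g=\sqrt K$. For finite measures $\nu,\nu'$, let $\mathcal E(\nu,\nu')=\iint K(x-z)\,d\nu(x)\,d\nu'(z)$ and $\mathcal E(\nu)=\mathcal E(\nu,\nu)$. For $A\subset\mathbb R^d$, define

$$\Gamma(K;A)=\sup_\nu\frac{\left(\int g\,d\nu\right)^2}{\mathcal E(\nu)},\qquad \Gamma(K)=\Gamma(K;\mathbb R^d), \tag{2}$$

where $\nu$ runs over nonzero, nonnegative, finitely supported measures on $A$. This is a weighted form of the quantity in the Motzkin-Straus theorem [11] and of the maximum diversity of Leinster and Meckes [12].

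### 2.2. A Bound for Every Kernel

**Theorem 1.** Under (C1),

$$V(K)\le\min\Big\{\Gamma(K),\ \tfrac14\big(1+\sqrt{1+\Gamma(K)}\big)^2\Big\}. \tag{3}$$

If $K$ is continuous, then $V(K)>1$.

The first term in (3) is the interpolation bound. The second improves on it whenever $\Gamma(K)>16/9$, by a factor that tends to 4 as $\Gamma(K)$ grows.

Let $N_d$ be the largest number of points in the closed Euclidean unit ball with mutual distances greater than 1. This is the strict kissing number [9].

**Corollary 1.**

1. If $d=1$ and $K$ is log-concave, then $V(K)\le(17+4\sqrt{13})/16<2$.
2. If $K$ is the indicator of the closed unit ball, then $N_d/4\le V(K)\le\frac14(1+\sqrt{1+N_d})^2$. Hence $V(K)\sim N_d/4$ as $d\to\infty$.

Part 1 covers the uniform, triangular, Epanechnikov, biweight and Gaussian kernels. With any of them, the marginal RV-SIS statistic is less than twice the variance of a nonconstant response. The lower bound in part 2 is that of [9].

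### 2.3. Sharp Constants in High Dimensions

Put

$$Q=(4/3)^{d/2},\qquad K_\gamma(x)=\exp(-|x|^\gamma/\gamma),\qquad \kappa_\gamma=\frac{\sqrt{24+18\gamma}}{8}.$$

The divisor $\gamma$ in $K_\gamma$ only changes the bandwidth.

**Theorem 2.** For each fixed $0<\gamma\le2$,

$$\lim_{d\to\infty}\frac{V(K_\gamma)}{Q}=\frac{\kappa_\gamma}{4}=\frac{\sqrt{24+18\gamma}}{32}.$$

In particular, the limit for the Gaussian kernel is $\sqrt{15}/16$.

**Theorem 3.** Let $\mathcal K_d$ be the class of kernels that satisfy (C1) and are nonincreasing functions of $|x|$. Then

$$\lim_{d\to\infty}\ \inf_{K\in\mathcal K_d}\frac{V(K)}{Q}=\frac{\sqrt6}{16}.$$

The lower bounds come from a cluster of equal responses surrounded by a sphere of zero responses. The cluster size is chosen so that the fitted values on the sphere are about half the central response, which explains the factor $1/4$.

The main work is to show that no other data do asymptotically better in Theorem 2. Theorem 1 is not enough for this: for the Gaussian kernel it gives $1/4$ in place of $\sqrt{15}/16$. We show that points at different distances from a given response must interact very little if that response is to be amplified (Lemma 3). We then show that such interaction cannot be avoided unless the points lie in one thin shell (Lemmas 5 and 8).

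## 3. Numerical Results

### 3.1. A Small Data Example

Let $d=1$, and let $K$ equal 1 on $[-1,1]$ and 0 outside $(-2,2)$, for instance a trapezoid. Take the design points $-1,-1,0,1,1$ with responses $1,1,2,1,1$. Add the same five points shifted by 10, with the signs of the responses reversed.

The fitted values are $\pm(4/3,4/3,6/5,4/3,4/3)$, so $\tilde S_m^2/S_Y^2=481/450$. Ten observations therefore suffice to give an estimated coefficient of determination above 1.

### 3.2. Values of the Constants

Table 1 evaluates the limits in Theorems 2 and 3. Table 2 compares the leading term of Theorem 2 for the Gaussian kernel with the bound (3), using $\Gamma(K_2)\le Q$ from Lemma 4. The leading term is not a useful approximation for small $d$.

**Table 1.** The limit of $V(K)/Q$.

| Gaussian ($\gamma=2$) | Laplace ($\gamma=1$) | $\gamma=1/2$ | Infimum over $\mathcal K_d$ |
|---|---|---|---|
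| 0.2421 | 0.2025 | 0.1795 | 0.1531 |

**Table 2.** The Gaussian kernel in dimension $d$.

| $d$ | 1 | 2 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Upper bound (3) | 1.155 | 1.334 | 2.70 | 7.11 | 351.0 |
| $\sqrt{15}\,Q/16$ | 0.28 | 0.32 | 1.02 | 4.30 | 321.7 |

## 4. Discussion

For marginal screening with a log-concave kernel, the inflation is mild and needs no condition on the design. Since $\tilde S_m$ is a seminorm in $Y$, replacing $Y$ by $Y'$ changes it by at most $\sqrt{V(K)}\,S_{Y-Y'}$. This holds for all predictors and bandwidths simultaneously, so the effect of truncating or perturbing the response does not grow with the number of predictors.

For large groups, every radially nonincreasing kernel admits exponential inflation. The kernels $K_\gamma$ all have the optimal exponent, and their constants approach the optimal one as $\gamma\downarrow0$. These are worst-case statements. As $\tilde S_m^2\le nS_Y^2$, the extremal data sets must have exponentially many observations.

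We have not determined $V(K)$ exactly in any fixed dimension, including $d=1$. Theorem 3 does not cover nonradial kernels, and none of the results covers leave-one-out or local linear fits.

## Appendix

### A1. Some Lemmas

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $g_{ij}=\sqrt{K_{ij}}$. Let $\theta,\theta'$ be independent and uniform on the unit sphere. For a radial kernel, write $K(r)$ and $g(r)$ for the values at radius $r$, and put $\bar K(r,r')=EK(r\theta-r'\theta')$. For $M>0$, define

$$\mathcal E^M(\nu)=\iint K(x-z)\,1\{g(x)>e^Mg(z)\}\,d\nu(x)\,d\nu(z).$$

The quantity (2) is unchanged if $K$ is multiplied by a constant, or if $K$ and $A$ are dilated together. If $\nu=\sum\nu_j$ with $\nu_j\ge0$, then $\sum\mathcal E(\nu_j)\le\mathcal E(\nu)$. The Cauchy-Schwarz inequality therefore gives

$$\Gamma\Big(K;\bigcup_jA_j\Big)\le\sum_j\Gamma(K;A_j). \tag{4}$$

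**Lemma 1.** (a) $V(K)=\sup\|W\|^2$, where the supremum is over all designs.

(b) If $K$ is radial, $r>0$ and $K(r)>0$, then $V(K)\ge K(r)/\{4\bar K(r,r)\}$.

*Proof.* (a) Since $W\mathbf 1=\mathbf 1$, we have $n\tilde S_m^2\le\|W(Y-\bar Y\mathbf 1)\|^2\le\|W\|^2nS_Y^2$. Conversely, given a design and responses $f\ne0$, add a translate of the design with responses $-f$. As the translate moves to infinity, the fitted values tend to $(Wf,-Wf)$. The ratio in (1) then tends to $\|Wf\|^2/\|f\|^2$.

(b) Put $\bar K=\bar K(r,r)$. By taking expectations over independent uniform points, we can choose $N$ points on the sphere of radius $r$ whose row sums $D_i'=\sum_{l\le N}K_{il}$ have average at most $1+N\bar K$. Add $m=\lceil(1+N\bar K)/K(r)\rceil$ copies of the origin, and let $f$ be their indicator. On the sphere,

$$(Wf)_i=\frac{mK(r)}{mK(r)+D_i'}.$$

The square of this is convex and decreasing in $D_i'$, so $\|Wf\|^2\ge N/4$. Thus $V(K)\ge N/(4m)$. Let $N\to\infty$. □

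The next lemma is a weighted form of the comparison between diversities of different orders in [12].

**Lemma 2.** Let $\psi_i,b_i\ge0$ satisfy $b_i\sum_lK_{il}\psi_l\le1$ for all $i$. Fix $j$, and put $\nu=\sum_ig_{ij}\psi_ib_i\,\delta_{x_i-x_j}$ and $c=\int g\,d\nu$. Then $\mathcal E(\nu)\le c\le\Gamma(K)$. In particular,

$$\sum_iW_{ij}\le\Gamma(K),\qquad\|W\|^2\le\Gamma(K). \tag{5}$$

*Proof.* Let $a_i=g_{ij}b_i$. By symmetry and $2a_ia_l\le a_i^2+a_l^2$,

$$\mathcal E(\nu)=\sum_{i,l}K_{il}\psi_i\psi_la_ia_l\le\sum_i\psi_ia_i^2\sum_lK_{il}\psi_l\le\sum_iK_{ij}\psi_ib_i=c.$$

Hence $c^2\le\Gamma(K)\mathcal E(\nu)\le\Gamma(K)c$. The choice $\psi_i=1$, $b_i=1/D_i$ bounds the column sums. The norm bound follows from $(Wf)_i^2\le\sum_jW_{ij}f_j^2$. □

**Lemma 3.** Suppose $\Gamma=\Gamma(K)<\infty$. Let $f\ge0$ with $\|f\|=1$, and let $u=Wf$, $\eta\ge0$ and $1\le T\le\infty$. Put $\psi_{ij}=(f_j-f_i)_+^2$ and

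$$\omega_{ij}=\frac{\psi_{ij}\,1\{f_j\le Tu_i\}}{\sum_lK_{il}\psi_{lj}+\eta f_j^2D_i},\qquad \nu_j=\sum_ig_{ij}\omega_{ij}\,\delta_{x_i-x_j},\qquad c_j=\int g\,d\nu_j .$$

Here $0/0=0$, and the indicator is 1 if $T=\infty$. Then:

(a) $\mathcal E(\nu_j)\le c_j\le\Gamma$ for every $j$.

(b) $\dfrac{4\|u\|^2}{(1+\eta)^2}\le\sum_jf_j^2c_j+4\|u\|+\dfrac{8\Gamma}{T}$.

(c) If $\eta>0$ and $T<\infty$, then $\sum_jf_j^2\mathcal E^M(\nu_j)\le2\eta^{-2}T^2e^{-M/4}\Gamma$.

*Proof.* Since $K_{ii}=1$, the denominator of $\omega_{ij}$ vanishes only when $\psi_{ij}=0$. Part (a) is Lemma 2.

(b) Fix $i$, and let $F,F'$ be independent, each equal to $f_j$ with probability $W_{ij}$. Put $H(t)=E(t-F')_+^2$, $I=1\{F\le Tu_i\}$ and $v_i=E(FI)$. Then

$$\sum_jf_j^2K_{ij}\omega_{ij}=E\left[\frac{F^2(F-f_i)_+^2}{H(F)+\eta F^2}\,I\right]. \tag{6}$$

Let $I'=1\{F'\le Tu_i\}$. If $I=1$ and $F'<F$, then $I'=1$. Therefore

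$$E[H(F)I]\le E(FI-F'I')_+^2=E(F^2I)-v_i^2 .$$

Now use $s^2/q\ge2\lambda s-\lambda^2q$ with

$$s=F(F-f_i)_+\ge F^2-f_iF,\qquad q=H(F)+\eta F^2,\qquad\lambda=\frac2{1+\eta}.$$

The right side of (6) is then at least

$$2\lambda\{E(F^2I)-f_iv_i\}-\lambda^2\{(1+\eta)E(F^2I)-v_i^2\}=\lambda^2v_i^2-2\lambda f_iv_i\ge\lambda^2v_i^2-4f_iu_i .$$

Moreover, $u_i(u_i-v_i)\le T^{-1}E(F^2)$, so $v_i^2\ge u_i^2-2T^{-1}\sum_jW_{ij}f_j^2$. Sum over $i$, and use (5), $\lambda^2\le4$ and $\sum_if_iu_i\le\|u\|$.

(c) Since $\psi_{ij}\le f_j^2$, we have $\omega_{ij}\le1\{f_j\le Tu_i\}/(\eta D_i)$. Thus the left side is at most

$$\eta^{-2}\sum_{i,l,j}f_j^2\,\frac{K_{il}\,g_{ij}g_{lj}}{D_iD_l}\,1\{g_{ij}>e^Mg_{lj},\ f_j\le Tu_l\}.$$

Consider first the terms with $D_i\le e^{M/2}D_l$. Each is at most $e^{-M/2}f_j^2K_{il}K_{ij}/D_i^2$. Summing over $l$, then $i$, then $j$ gives at most $e^{-M/2}\Gamma$, by (5).

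For a pair with $D_i>e^{M/2}D_l$, sum first over $j$. We have $f_j^2\le T^2u_l^2$ and $\sum_jg_{ij}g_{lj}\le\sqrt{D_iD_l}$, so this sum is at most

$$T^2u_l^2\frac{K_{il}}{\sqrt{D_iD_l}}\le T^2e^{-M/4}u_l^2\frac{K_{il}}{D_l}.$$

Summing over $i$ and $l$ gives at most $T^2e^{-M/4}\|u\|^2\le T^2e^{-M/4}\Gamma$. □

In Lemmas 4 and 5 the kernel is $G(x)=e^{-|x|^2/2}$. Its energy factors as

$$\mathcal E(\nu,\nu')=\int\Phi_\nu\Phi_{\nu'}\,dw,\qquad\Phi_\nu(w)=(2/\pi)^{d/4}\int e^{-|w-x|^2}d\nu(x). \tag{7}$$

For $0<b<1$, let $\lambda_b$ be $b^{-d/2}$ times the normal distribution $N(0,(1/b-1)I)$. Gaussian integration gives

$$G*\lambda_b=G^b,\qquad\mathcal E(\lambda_b)=\{b(2-b)\}^{-d/2}. \tag{8}$$

**Lemma 4.** We have $\Gamma(G)\le Q$. If $d\ge16$, $\Delta\ge0$, and $A$ is either of the sets

$$\{|x|^2\ge2d/3+\Delta\sqrt d\},\qquad\{|x|^2\le2d/3-\Delta\sqrt d\},$$

then $\Gamma(G;A)\le CQe^{-\Delta}$ for an absolute constant $C$.

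*Proof.* By (7), (8) and the Cauchy-Schwarz inequality,

$$\Big(\int G^b\,d\nu\Big)^2\le\{b(2-b)\}^{-d/2}\,\mathcal E(\nu).$$

The choice $b=1/2$ gives the first claim.

For the second, take $b=1/2+\tau$, with $\tau=\pm d^{-1/2}$ chosen so that $\tau(|x|^2-2d/3)\le-\Delta$ on $A$. On $A$ we have $\sqrt G=G^be^{\tau|x|^2/2}\le G^be^{d\tau/3-\Delta/2}$. Also

$$\{b(2-b)\}^{-d/2}=Q\{1+\tfrac43(\tau-\tau^2)\}^{-d/2}\le CQe^{-2d\tau/3}.$$

Combining these bounds proves the claim. □

The next lemma exploits the semiconvexity of the logarithm of a Gaussian convolution, an idea used by Eldan and Lee [13] and Lehec [14] for upper tails. We need a lower tail, and obtain it from the Prékopa-Leindler inequality in the manner of [15]. That inequality [16] states that, for $0<\alpha<1$ and nonnegative integrable functions,

$$F_0(\alpha y+(1-\alpha)z)\ge F_1(y)^\alpha F_2(z)^{1-\alpha}\ \text{ for all }y,z\quad\Longrightarrow\quad\int F_0\ge\Big(\int F_1\Big)^\alpha\Big(\int F_2\Big)^{1-\alpha}.$$

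**Lemma 5.** For each $0<a<1$ there is $\delta_a>0$, independent of $d$, with the following property. If $\nu_1,\nu_2$ are nonnegative and finitely supported, and

$$\int\sqrt G\,d\nu_k\ge aQ,\qquad\mathcal E(\nu_k)\le Q/a,\qquad k=1,2,$$

then $\mathcal E(\nu_1,\nu_2)\ge\delta_aQ$. The same holds for every positive multiple of a dilate of $G$.

*Proof.* The last statement follows by dilating the measures and multiplying them by a constant.

Let $\Phi=\Phi_{\lambda_{1/2}}$, which is proportional to $e^{-|w|^2/3}$. By (7) and (8), $dP=Q^{-1}\Phi^2dw$ is a probability measure. Its density is proportional to $e^{-U}$, where $U(w)=2|w|^2/3$. Put $\phi_k=\Phi_{\nu_k}/\Phi$. Then

$$E_P\phi_k\ge a,\qquad E_P\phi_k^2\le1/a,\qquad E_P(\phi_1\phi_2)=\mathcal E(\nu_1,\nu_2)/Q.$$

Fix $k$ and let $h=\log\phi_k$. The function $h+U$ equals a constant plus $\log\int e^{2\langle w,x\rangle-|x|^2}d\nu_k(x)$, so it is convex.

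Set $q=a^3/16$. The Paley-Zygmund inequality gives $P(\phi_k\ge a/2)\ge4q$. Choose $s>0$, $\alpha\in(0,1)$ and $t>0$, depending only on $a$, by

$$e^{-2s}=aq,\qquad4^{-\alpha}=1-q,\qquad\log(a/2)+\alpha t-s=\log(1/q).$$

Markov's inequality gives $P(h\le s)\ge1-q$. Define $\chi=\exp\{-(h+\alpha t-s)_+\}$. Then $\chi\le1$ everywhere and $\chi\le q$ on $\{\phi_k\ge a/2\}$, so

$$E_P\chi\le1-3q. \tag{9}$$

Suppose $h(y)\le-t$ and $h(z)\le s$, and let $w=\alpha y+(1-\alpha)z$. Convexity of $h+U$ and of $U$ gives

$$(h(w)+\alpha t-s)_+\le\alpha U(y)+(1-\alpha)U(z)-U(w).$$

The Prékopa-Leindler inequality therefore applies to $\chi e^{-U}$, $1\{h\le-t\}e^{-U}$ and $1\{h\le s\}e^{-U}$. It yields

$$E_P\chi\ge P(h\le-t)^\alpha P(h\le s)^{1-\alpha}.$$

If $P(h\le-t)\ge1/4$, the right side is at least $(1-q)^2\ge1-2q$, contradicting (9). Hence both $\phi_1$ and $\phi_2$ exceed $e^{-t}$ on a set of probability at least $1/2$. Take $\delta_a=e^{-2t}/2$. □

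For Lemmas 6 and 8, fix $0<\gamma\le2$ and let $K=K_\gamma$. The letter $C$ denotes constants depending only on $\gamma$. Put

$$\xi(x)=|x|^{\gamma/2},\qquad\xi_*=\sqrt{2d/3},\qquad Z_L=\{x:|\xi(x)-\xi_*|\le L\}.$$

**Lemma 6.** (a) For each $s>0$ there is a positive multiple $G_s$ of a dilate of $G$ such that $G_s\le K$ everywhere, and $K\le e^{C(\xi-s)^2}G_s$ on $\{\xi\le2s\}$.

(b) For $d\ge16$ and $L\ge0$, we have $\Gamma(K)\le CQ$ and $\Gamma(K;Z_L^c)\le CQe^{-L/2}$.

*Proof.* (a) Let $G_s(x)=\exp\{s^2/2-s^2/\gamma-s^{2-4/\gamma}|x|^2/2\}$. With $v=\xi(x)/s$,

$$\log\frac{K(x)}{G_s(x)}=s^2\left\{\frac{v^{4/\gamma}-1}{2}-\frac{v^2-1}{\gamma}\right\}.$$

The expression in braces is nonnegative by Bernoulli's inequality. It is twice continuously differentiable on $[0,2]$ and has a double zero at $v=1$. It is therefore at most $C(v-1)^2$ on that interval.

(b) For $j\ge1$, let $A_j=\{j-1\le\xi<j\}$. By (a), $\Gamma(K;A_j)\le C\,\Gamma(G_j;A_j)$. The dilation that turns $G_j$ into a multiple of $G$ maps $A_j$ into

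$$\{j^2-4j/\gamma\le|x|^2\le j^2\},$$

again by Bernoulli's inequality.

If $j\le\xi_*$, then $2d/3-j^2\ge\xi_*(\xi_*-j)$. If $j\ge\xi_*+4/\gamma$, then $j^2-4j/\gamma-2d/3\ge\xi_*(j-4/\gamma-\xi_*)$. For the remaining $j$ we use $\Gamma(G)\le Q$. Since $\xi_*\ge\sqrt d/2$, Lemma 4 gives in every case

$$\Gamma(K;A_j)\le CQe^{-|j-\xi_*|/2}.$$

Now sum over $j$, using (4). □

Let $\Theta=\langle\theta,\theta'\rangle$. Define $\ell_\gamma(t)=\{(2-2t)^{\gamma/2}-1\}/\gamma$ for $\gamma>0$, and $\ell_0(t)=\frac12\log(2-2t)$.

**Lemma 7.** (a) For $0\le\gamma\le2$, we have $Q\,E\exp\{-\frac{2d}3\ell_\gamma(\Theta)\}\to1/\kappa_\gamma$ as $d\to\infty$.

(b) Let $K=K_\gamma$ with $0<\gamma\le2$, and fix $L$ and $M$. Then

$$\liminf_{d\to\infty}\ \inf\ \frac{Q\,\bar K(r,r')}{g(r)g(r')}\ge\frac1{\kappa_\gamma},$$

where the infimum is over $r,r'$ with $|r^{\gamma/2}-\xi_*|\le L$ and $|r^\gamma-r'^\gamma|\le4M$.

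*Proof.* The density of $\Theta$ is $\rho_d(1-t^2)^{(d-3)/2}$, where $\rho_d\sim\sqrt{d/(2\pi)}$. At $t=1/2$ we have $\ell_\gamma=0$, $\ell_\gamma'=-1$ and $\ell_\gamma''=\gamma-2$.

Substitute $t=1/2+w/\sqrt d$, and let $\beta=2d/3+\tau_d\sqrt d$ with $\tau_d\to\tau$. For fixed $w$, Taylor expansion gives

$$\frac{Q\rho_d}{\sqrt d}(1-t^2)^{(d-3)/2}e^{-\beta\ell_\gamma(t)}\longrightarrow\frac{8}{3\sqrt{6\pi}}\exp\Big\{\tau w-\frac{4+3\gamma}{9}w^2\Big\}. \tag{10}$$

The integral of the limit is $1/\kappa_\gamma$ when $\tau=0$, and is larger otherwise.

(a) Take $\beta=2d/3$. It remains to dominate the left side of (10). Put

$$\varphi(t)=\tfrac16\log(1-t)+\tfrac12\log(1+t)-\tfrac13\log2 .$$

Since $\ell_\gamma\ge\ell_0$,

$$(1-t^2)^{(d-3)/2}e^{-\beta\ell_\gamma(t)}\le\Big(\frac{1+t}2\Big)^3e^{(d-9)\varphi(t)}\le e^{(d-9)\varphi(t)}.$$

We have $\varphi(1/2)=\frac12\log\frac34$, $\varphi'(1/2)=0$ and $\varphi''\le-1/6$ on $(-1,1)$. For $d\ge18$, the left side of (10) is therefore at most a constant times $e^{-w^2/24}$.

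(b) Take any sequence of admissible pairs, and set $\beta=(rr')^{\gamma/2}$. Then $\beta=2d/3+O(\sqrt d)$, so along subsequences we may assume $\tau_d\to\tau$. Also $r'/r=1+O(1/d)$ and $(r^\gamma+r'^\gamma)/2=\beta+O(1/d)$.

When $\Theta=t$, we have $|r\theta-r'\theta'|^2=rr'\{2-2t+O(d^{-2})\}$. Hence, for fixed $w$,

$$\frac{K(r\theta-r'\theta')}{g(r)g(r')}=\exp\{-\beta\ell_\gamma(t)+o(1)\}.$$

The claim follows from (10) and Fatou's lemma. □

**Lemma 8.** For each $0<\varepsilon<1/3$ there is $\delta=\delta(\varepsilon,\gamma)>0$ with the following property. Let $M>0$ and $d\ge d_0(\varepsilon,\gamma,M)$. If $\nu\ge0$ is finitely supported, $c=\int g\,d\nu$, and

$$\mathcal E(\nu)\le c,\qquad\mathcal E^M(\nu)\le\delta Q,$$

then $c\le(1-3\varepsilon)^{-3}\kappa_\gamma Q$.

*Proof.* As $\kappa_\gamma>1/2$, we may assume $c\ge Q/2$. We also have $c\le\Gamma(K)\le CQ$.

By Lemma 6(b), choose $L=L(\varepsilon,\gamma)$ so that $\Gamma(K;Z_L^c)\le\varepsilon^2Q/2$. Then

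$$\Big(\int_{Z_L^c}g\,d\nu\Big)^2\le\varepsilon^2Qc/2\le\varepsilon^2c^2 .$$

Let $\nu'$ be the restriction of $\nu$ to $Z_L$, so that $\int g\,d\nu'\ge(1-\varepsilon)c$. Let $r_1$ be the smallest radius and $r_2$ the largest radius for which the restrictions

$$\nu_1=\nu'|_{\{|x|\le r_1\}},\qquad\nu_2=\nu'|_{\{|x|\ge r_2\}}$$

satisfy $\int g\,d\nu_k\ge\varepsilon c$. The restriction $\nu_0$ of $\nu'$ to $\{r_1\le|x|\le r_2\}$ then satisfies

$$\int g\,d\nu_0\ge(1-3\varepsilon)c. \tag{11}$$

In particular, $r_1\le r_2$.

We next show that this shell is thin. Take $d$ so large that $L\le\xi_*$, and apply Lemma 6(a) with $s=\xi_*$. For $k=1,2$, the $G_s$-energy of $\nu_k$ is at most $\mathcal E(\nu)\le CQ$, and

$$\int\sqrt{G_s}\,d\nu_k\ge e^{-CL^2}\varepsilon Q/2 .$$

Lemma 5 and $K\ge G_s$ give $\mathcal E(\nu_1,\nu_2)\ge2\delta Q$ for some $\delta>0$ that depends only on $\varepsilon$ and $\gamma$. This defines $\delta$.

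If $g(r_1)>e^Mg(r_2)$, then $\mathcal E^M(\nu)\ge\mathcal E(\nu_1,\nu_2)\ge2\delta Q$, contrary to the hypothesis. Hence

$$r_2^\gamma-r_1^\gamma\le2\gamma M\le4M .$$

Finally, let $\bar\nu_0$ be the average of $\nu_0$ over rotations. The function $K_\gamma$ is positive definite for $0<\gamma\le2$ [17], and rotation invariance gives $\mathcal E(\nu_0,\bar\nu_0)=\mathcal E(\bar\nu_0)$. Thus $0\le\mathcal E(\nu_0-\bar\nu_0)=\mathcal E(\nu_0)-\mathcal E(\bar\nu_0)$. By Lemma 7(b) and (11), for large $d$,

$$c\ge\mathcal E(\nu_0)\ge\iint\bar K(|x|,|z|)\,d\nu_0(x)\,d\nu_0(z)\ge\frac{(1-\varepsilon)(1-3\varepsilon)^2c^2}{\kappa_\gamma Q}.$$

This proves the lemma. □

### A2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For (3) we may assume $\Gamma=\Gamma(K)<\infty$. The first bound follows from (5) and Lemma 1(a).

Since $W$ has nonnegative entries, its norm is attained at a unit vector $f\ge0$. Lemma 3(a) and (b), with $\eta=0$ and $T=\infty$, give

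$$4\|W\|^2-4\|W\|\le\Gamma .$$

Solving this quadratic inequality gives the second bound.

Now let $K$ be continuous. If $\|W\|\le1$, then $W\mathbf 1=\mathbf 1$ implies

$$\|W^{\mathrm T}\mathbf 1-\mathbf 1\|^2=\|W^{\mathrm T}\mathbf 1\|^2-n\le0,$$

so every column sum is 1. Choose $x$ with $k=K(x)\in(0,1)$, and take the design $0,x,x$. Its first column sum is $1/(1+2k)+2k/(2+k)<1$. Hence $\|W\|>1$, and $V(K)>1$. □

*Proof of Corollary 1.* In (2) we may discard the points where $K=0$.

For part 1, put $t(x)=-\log K(x)$. This function is convex and even, with $t(0)=0$, so it is superadditive on $[0,\infty)$. Thus

$$K(x-z)\ge e^{-|t(x)-t(z)|}$$

when $x$ and $z$ lie in the same half-line and $K(x)K(z)>0$.

The kernel $e^{-|t-s|}$ is positive definite. The measure $\lambda=\frac34\delta_0+\frac38e^{-s/2}ds$ on $[0,\infty)$ satisfies

$$\int e^{-|t-s|}\,d\lambda(s)=e^{-t/2}\quad(t\ge0),\qquad\int e^{-s/2}\,d\lambda(s)=\frac98 .$$

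Apply the Cauchy-Schwarz inequality for this kernel to $\lambda$ and the image of $\nu$ under $t$. It shows that $\Gamma(K;A)\le9/8$ for each half-line $A$. By (4), $\Gamma(K)\le9/4$, and (3) gives the claim.

For part 2, consider finitely many points of the unit ball, and join two of them if their distance is at most 1. The resulting graph has independence number at most $N_d$. The Motzkin-Straus theorem [11] states that a graph with adjacency matrix $B$ and independence number $N$ satisfies $\nu^{\mathrm T}(I+B)\nu\ge(\sum_i\nu_i)^2/N$ for all $\nu\ge0$. Hence $\Gamma(K)\le N_d$, and (3) gives the upper bound.

For the lower bound, take $N_d$ points of the ball at mutual distances greater than 1, and add the origin. Let $f$ be the indicator of the origin. Then $Wf=1/2$ at the other $N_d$ points, so $V(K)\ge N_d/4$. Finally, $N_d\ge2d\to\infty$. □

### A3. Proof of Theorem 2

Let $K=K_\gamma$. At the radius given by $r^\gamma=2d/3$,

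$$\frac{\bar K(r,r)}{K(r)}=E\exp\Big\{-\frac{2d}3\ell_\gamma(\Theta)\Big\}.$$

Lemmas 1(b) and 7(a) give $\liminf V(K)/Q\ge\kappa_\gamma/4$.

For the upper bound, fix $0<\varepsilon<1/3$, $\eta>0$, $1\le T<\infty$ and $M>0$. Let $\delta$ be as in Lemma 8, and let $d\ge\max(16,d_0)$. Take any design and a unit vector $f\ge0$ attaining $\|W\|$, and form $\nu_j$ and $c_j$ as in Lemma 3.

If $\mathcal E^M(\nu_j)\le\delta Q$, then Lemma 8 applies to $\nu_j$, by Lemma 3(a). Otherwise we use $c_j\le\Gamma(K)\le CQ$. In both cases,

$$c_j\le\frac{\kappa_\gamma Q}{(1-3\varepsilon)^3}+\frac C\delta\,\mathcal E^M(\nu_j).$$

Multiply by $f_j^2$ and sum over $j$. Lemma 3(b) and (c), together with $\|u\|^2\le\Gamma(K)\le CQ$, give

$$\frac{4\|W\|^2}{(1+\eta)^2Q}\le\frac{\kappa_\gamma}{(1-3\varepsilon)^3}+\frac{CT^2e^{-M/4}}{\delta\eta^2}+\frac C{\sqrt Q}+\frac CT .$$

The right side does not depend on the design, so $\|W\|^2$ may be replaced by $V(K)$.

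First let $d\to\infty$. Then let $M\to\infty$, which removes the second term because $\delta$ does not depend on $M$. Finally, let $T\to\infty$ and $\eta,\varepsilon\to0$. This gives $\limsup V(K)/Q\le\kappa_\gamma/4$. □

### A4. Proof of Theorem 3

Let $K\in\mathcal K_d$ with $d\ge4$. Since $K$ is nonincreasing and integrable, $r^dK(r)$ is bounded. As $K$ is also bounded and has positive integral,

$$R=\sup_{r>0}r^{2d/3}K(r)$$

is positive and finite. For every $r>0$,

$$\bar K(r,r)\le Rr^{-2d/3}\,E|\theta-\theta'|^{-2d/3}.$$

Apply Lemma 1(b) along radii for which $r^{2d/3}K(r)\to R$. This yields

$$V(K)\ge\frac1{4E|\theta-\theta'|^{-2d/3}}=\frac1{4E\exp\{-\frac{2d}3\ell_0(\Theta)\}}.$$

The right side does not depend on $K$. By Lemma 7(a), it is asymptotic to $\kappa_0Q/4=\sqrt6\,Q/16$.

Conversely, $K_\gamma\in\mathcal K_d$, so Theorem 2 gives

$$\limsup_{d\to\infty}\ \inf_{K\in\mathcal K_d}\frac{V(K)}Q\le\frac{\kappa_\gamma}4$$

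for every $0<\gamma\le2$. Letting $\gamma\downarrow0$ completes the proof. □
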